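# Reliable Stopping of Monte Carlo Optimization Algorithms from a Single Run: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a stopping rule reliable if it stops at a wrong answer with probability at most $\alpha$, whatever the rate of convergence of the algorithm. We determine the cost of reliability for rules that see one sequence of iterates with a fixed Monte Carlo sample size. Let $\tau_1,\dots,\tau_d$ be the relaxation times of the update map and let $\ell=\log(1/\alpha)$. In every Gaussian Monte Carlo EM problem started at its optimum, any reliable rule needs, with probability at least one half, order
$$\ell^{3/4}\Big(\sum_i\tau_i^4\Big)^{1/4}+\ell\max_i\tau_i$$
iterations, even if only one coordinate is wanted. For equal relaxation times this grows as $d^{1/4}$. We give a rule that attains the bound, up to an iterated logarithm and the usual terms for averaging and burn-in. The rule is reliable in finite samples for every update map with Lipschitz Jacobian, given known bounds on the curvature and on the size and nondegeneracy of the noise. Its run-length bound requires a Jacobian of EM type and, for nonlinear maps, small noise and a nearby start. Without a lower bound on the noise, order $d$ iterations can be necessary.

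Keywords: MCEM algorithm; Stopping rules; Convergence diagnostics; Relaxation time; Lower bounds.

## 1 Introduction

The Monte Carlo EM (MCEM) algorithm of Wei and Tanner (1990) replaces the E-step of the EM algorithm (Dempster et al., 1977) by simulation. With a fixed Monte Carlo (MC) sample size its iterates fluctuate forever, and the user must decide from them when to stop. Xu, Baines and Wang (2014) treat this as a regression problem. They estimate the fixed point of the update map from the iterates and stop when its MC standard error is small. With several parameters they work coordinate by coordinate, since a joint fit needs too many iterations. They give no bound on the probability of stopping wrongly. The danger is a direction in which the algorithm moves so slowly that it seems to have converged, and which is barely visible in any one coordinate.

Earlier rules for MCEM, such as those of Booth and Hobert (1999) and Caffo et al. (2005), assess the progress made in single steps; see Ruth (2024) for a review. Fixed-width rules (Glynn and Whitt, 1992; Vats et al., 2019) are justified for a fixed chain as the tolerance tends to zero. Aolaritei et al. (2026) develop trajectory-adaptive rules for stochastic gradient descent. Guarantees that are uniform in the rate of convergence are known for scalar autoregressions (Lai and Siegmund, 1983) and for finite reversible chains (Hsu et al., 2019), where the run must visit every state. For linear dynamics in $\mathbb R^d$ one can estimate the whole Jacobian (Simchowitz et al., 2018), at a cost of at least $d$ iterations. To our knowledge, it was not known whether reliability has any cost that grows with $d$, or whether it is possible in fewer than $d$ iterations.

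We answer both questions. In Gaussian problems started at the optimum, the cost is governed by the $\ell_4$ norm of the vector of relaxation times, problem by problem. A rule whose run length is $o(d^{1/4})$ on an easy problem is therefore wrong, on another problem, with probability tending to one. On the other hand, the Jacobian need not be estimated. A small matrix of inner products of batch means suffices, and the resulting rule remains reliable for nonlinear maps and suitably regular non-Gaussian, state-dependent noise.

The exponent has a simple explanation. Along a direction that has not equilibrated, MC noise of size $\sigma$ accumulates as a random walk. A difference of two batch means of length $b$ then has squared length about $\sigma^2b$ in that direction. An equilibrated direction contributes $\sigma^2\tau_i^2/b$. In the inner product of two well-separated differences, the latter contributions have random signs and total about $\sigma^2(\sum\tau_i^4)^{1/2}/b$. The slow direction becomes visible when $b^4$ exceeds $\sum\tau_i^4$.

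Several tools are borrowed. Comparing means of different stretches of a run goes back at least to Geweke (1992), and cross inner products are used for high-dimensional testing by Chen and Qin (2010). The lower bound combines the limiting argument of Gleser and Hwang (1987) with the second moment method for mixtures (Ingster and Suslina, 2003). It is related to the detection of a covariance spike from independent data (Onatski et al., 2013).

Section 2 gives the lower bounds and the test for a slow direction. Section 3 presents the stopping rule, Section 4 gives two examples, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Methodology and Theory

The iterates form a Markov chain in $\mathbb R^d$ with a fixed starting value,
$$X_{n+1}=m(X_n)+\xi_n, \tag{2.1}$$
where, given the past, $\xi_n$ has a positive density $f_{X_n}$. The target is a fixed point $\theta^*=m(\theta^*)$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Throughout, $0<\alpha\le1/8$ and $\ell=\log(1/\alpha)$.

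### 2.1 Conditions

The user knows constants $B\ge0$, $\sigma>0$ and $K\ge1$ for which the following hold.

C1. The map $m$ is differentiable and $\|m'(x)-m'(y)\|\le B\|x-y\|$;

C2. For all $x$ and $u$, $\int e^{u^\top z}f_x(z)\,dz\le\exp(K^2\sigma^2\|u\|^2/2)$;

C3. Whenever $q=\|a\|/\sigma+B\|x-y\|\le1$, we have $\int f_x(z)^2/f_y(z+a)\,dz\le e^{q^2}$.

Condition C2 says that the noise is centered and sub-Gaussian. Condition C3 says that it is spread out at scale $\sigma$ in every direction and varies regularly with the state. Both hold for $\mathcal N(0,\Sigma)$ noise with $\sigma^2I\preceq\Sigma\preceq K^2\sigma^2I$. By data processing, C3 also holds for $\mathcal N(0,\sigma^2I)$ noise plus any independent noise with a fixed law. Nothing is assumed about contraction, or even about the existence of a fixed point.

One further condition is used only to bound run lengths. Its ingredients are unknown to the user.

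C4. There is a fixed point $\theta^*$ with $m'(\theta^*)=V\,\mathrm{diag}(\lambda_i)V^{-1}$, where $0\le\lambda_i<1$ and $\|V\|\|V^{-1}\|\le K_0$.

The EM map has this form at a nondegenerate maximum, and the $\lambda_i$ are the fractions of missing information (Dempster et al., 1977). The *relaxation times* are $\tau_i=1/(1-\lambda_i)$. With $\|\tau\|_p$ the $\ell_p$ norm of $(\tau_1,\dots,\tau_d)$, put
$$\mathcal T=\ell^{3/4}\|\tau\|_4+\ell\,\|\tau\|_\infty. \tag{2.2}$$

### 2.2 A Lower Bound for All Stopping Rules

A *Gaussian problem* is
$$X_{n+1}=\theta^*+A(X_n-\theta^*)+\sigma\varepsilon_n,\qquad \varepsilon_n\ \text{i.i.d. }\mathcal N(0,I), \tag{2.3}$$
where $A$ is symmetric with $0\prec A\prec I$. Here $d$ and $\sigma$ are known, while $A$ and $\theta^*$ are not. Conditions C1–C4 hold with $B=0$ and $K=K_0=1$.

For $\sigma=N^{-1/2}$, (2.3) is exactly an MCEM algorithm with $N$ draws per iteration. Take missing data $Z\sim\mathcal N(\theta,A^{-1})$ and $Y\mid Z\sim\mathcal N(Z,(I-A)^{-1})$, with observed value $Y=\theta^*$. Then $Z\mid Y\sim\mathcal N(A\theta+(I-A)\theta^*,I)$, the M-step averages the draws, and the maximum likelihood estimate is $\theta^*$.

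Fix a vector $g\ne0$. Consider any rule, possibly randomized, that observes the iterates, stops at a time $T$, and reports a bounded interval $J$. Its *error probability* is $P(T<\infty,\ g^\top\theta^*\notin J)$.

**Theorem 1.** *(a) There is an absolute constant $c>0$ such that, if the error probability is at most $\alpha$ in every Gaussian problem, then in every Gaussian problem started at $X_0=\theta^*$,*
$$P(T>c\,\mathcal T)\ge1/2 .$$

*(b) For each $\eta>0$ there is $c_\eta>0$ with the following property. If $P(T\le c_\eta\|\tau\|_4)=p$ in some Gaussian problem started at $\theta^*$, then the error probability is at least $p-\eta$ in some Gaussian problem.*

The bound does not depend on $N$ or on the length of $J$. The run starts at the answer, so all of its cost is the cost of verification.

### 2.3 Detecting a Slow Direction

A *$(k,b)$-segment* starting at time $s$ consists of $2k+1$ blocks of $2b$ iterations. Block $i=0,\dots,2k$ starts at $s_i=s+2bi$. Its *contrast* and *level* are
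$$Y_i=\frac1b\sum_{n=b+1}^{2b}X_{s_i+n}-\frac1b\sum_{n=1}^{b}X_{s_i+n},\qquad M_i=\sum_{n=1}^{2b-1}\psi_nX_{s_i+n},$$
where the weights $\psi_n=(b-|n-b|)/b^2$ sum to one.

Discard the middle block. Collect the first $k$ contrasts and levels in $d\times k$ matrices $\mathbf Y_1,\mathbf M_1$, and the last $k$ in $\mathbf Y_2,\mathbf M_2$. Let $r$ be the maximum of $\|X_n-X_s\|$ over the segment. For a constant $0<c_0\le2^{-17}$, the segment *passes* if
$$\|\mathbf Y_1^\top\mathbf Y_2\|\le c_0kb\sigma^2\qquad\text{and}\qquad Bb\,(r+\sigma\sqrt b)\le c_0. \tag{2.4}$$

**Lemma 1.** *Assume C1 and C3, and condition on $X_s=x$. If $\|(I-m'(x))v\|\le1/b$ for some unit vector $v$, the segment passes with probability at most $\sqrt2\,e^{-k/32}$.*

The lemma places no condition on the speed of the other directions or on their coupling with $v$. Its proof perturbs the path along $v$ in $4^k$ ways, each of which changes the likelihood only moderately, and shows that almost all the perturbed paths fail.

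This test gives the sharpest possible information about the slowest relaxation time. Call a statistic $\hat\tau\in(0,\infty]$ of $X_0,\dots,X_t$ a *valid bound* if $P(\hat\tau<\|\tau\|_\infty)\le\alpha$ in every Gaussian problem. Put
$$\beta_t=\|\tau\|_\infty+\big(\|\tau\|_4^4/t\big)^{1/3}.$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold for Gaussian problems started at $\theta^*$.*

*(a) Every valid bound satisfies $P(\hat\tau\ge c\beta_t)\ge1/2$. If $t\le c\mathcal T$, it satisfies $P(\hat\tau=\infty)\ge1/2$.*

*(b) One valid bound, depending only on the iterates, $\sigma$ and $\alpha$, satisfies $P(\hat\tau\le C\beta_t)\ge1-\alpha$ whenever $t\ge C\mathcal T$.*

### 2.4 Stopping without a Lower Bound on the Noise

The test works because MC noise moves the algorithm along its slow directions. Some assumption of this kind is necessary.

**Proposition 1.** *Enlarge the class (2.3) by allowing $\mathcal N(0,\Sigma)$ noise with unknown $0\prec\Sigma\preceq\sigma^2I$. Suppose that a rule has error probability at most $\alpha$ on this class. Then $P(T>cd)\ge1/2$ when $A=\rho I$, $\Sigma=\sigma^2I$ and $X_0=\theta^*$. Here $c>0$ is absolute.*

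## 3 Convergence Criteria

For a segment, let $\hat\theta$ be the average of the $2k$ retained levels, and define the error estimate
$$\hat s=k^{-1/2}\big(\|\mathbf M_2-\mathbf M_1\|+\|\mathbf Y_1\|+\|\mathbf Y_2\|\big)+bBr^2. \tag{3.1}$$
Given a tolerance $\epsilon>0$, the rule is as follows.

1. Set $j=0$ and $b_0=\lceil(d/\ell)^{1/4}\rceil$;
2. Continue the run for one $(k_j,b_j)$-segment, where $b_j=2^jb_0$ and $k_j=\lceil C_0\{\ell+\log(j+1)\}\rceil$;
3. If the segment passes and $C_0\hat s\le\epsilon$, stop and report $\hat\theta$;
4. Otherwise increase $j$ by one and return to step 2.

Let $T$ be the total number of iterations. All matrix norms in the rule can be computed from $k_j\times k_j$ matrices.

**Theorem 3.** *There are constants $c_0$ and $C_0\ge3$, depending only on $K$, such that under C1–C3, for every dimension and starting value,*
$$P\big(T<\infty\ \text{and no fixed point of }m\text{ lies within }\epsilon\text{ of }\hat\theta\big)\le\alpha .$$

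**Theorem 4.** *Assume C1–C4 and use the constants of Theorem 3. There is a constant $C$, depending only on $K$ and $K_0$, with the following property. Put*
$$t_0=\mathcal T+\frac{\sigma^2(\|\tau\|_2^2+\ell\|\tau\|_\infty^2)}{\epsilon^2}+\|\tau\|_\infty\log\Big(1+\frac{\|\tau\|_\infty\|X_0-\theta^*\|}{\sigma}\Big), \tag{3.2}$$
$$t_1=C\,t_0\Big\{1+\ell^{-1}\log\log\Big(3+\frac{t_0}{\ell b_0}\Big)\Big\}.$$
*If*
$$CB\|\tau\|_\infty\|X_0-\theta^*\|\le1\qquad\text{and}\qquad CB\sigma d\,t_1^4\le1, \tag{3.3}$$
*then $P(T\le t_1)\ge1-\alpha$.*

Condition (3.3) is empty when $B=0$. Otherwise it asks for a start near $\theta^*$ and a large MC sample size. The second term of (3.2) is the ordinary cost of averaging, since the long-run covariance in (2.3) has eigenvalues $\sigma^2\tau_i^2$. The third term is a burn-in.

Now take a Gaussian problem started at $\theta^*$, with $N$ large enough that the second term is at most $\mathcal T$. Then $t_0\le2\mathcal T\le4\ell b_0\|\tau\|_\infty$. Theorems 1 and 4 therefore agree up to a constant times
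$$1+\ell^{-1}\log\log(3+4\|\tau\|_\infty),$$
a factor that does not involve the dimension.

## 4 Examples

### 4.1 Example I: Equal Fractions of Missing Information

Let $A=\rho I$ and $X_0=\theta^*$, with $\rho$ and $\alpha$ fixed. Each coordinate is the same scalar autoregression for every $d$, so its MC standard error does not depend on $d$. Nevertheless $\mathcal T\asymp d^{1/4}$.

Suppose that a rule stops on this problem within $o(d^{1/4})$ iterations with probability tending to one. By Theorem 1(b), its worst-case error probability tends to one. This covers any coordinatewise rule whose run length grows only logarithmically in $d$.

Theorem 2 describes what is learned later. Between $t\asymp d^{1/4}$ and $t\asymp d$, the best valid bound on the relaxation time decreases as $(d/t)^{1/3}$. A run can thus be stopped reliably long before its relaxation time is known to within a constant factor.

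### 4.2 Example II: Many Nuisance Parameters

Suppose that $\tau_i=1+L\,i^{-\gamma}$ with $L\ge1$ and $\gamma\ge0$, so that many quickly converging parameters accompany a few slow ones. For fixed $\alpha$ and $\gamma$, and $d\ge2$,
$$\mathcal T\asymp d^{1/4}+\begin{cases}L,&\gamma>1/4,\\ L(\log d)^{1/4},&\gamma=1/4,\\ L\,d^{1/4-\gamma},&\gamma<1/4.\end{cases}$$
If $\gamma>1/4$ and $L\ge d^{1/4}$, then $\mathcal T$ is only a constant multiple of the slowest relaxation time. The dimension matters when many directions are comparably slow.

## 5 Conclusions and Extensions

In Gaussian problems the speed of convergence is governed by $\|\tau\|_\infty$, the cost of averaging by $\|\tau\|_2$, and the cost of verifying convergence from a run started at the optimum by $\|\tau\|_4$.

Several limitations remain. The sequential bounds differ by an iterated logarithm, although the fixed-length bounds of Theorem 2 match up to constants. The constants are conservative and would need calibration for practical use. Theorem 3 concerns fixed points of the mean update. As Xu et al. (2014, Section 2.4) explain, these can differ from the maximum likelihood estimate when the MC update is biased.

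The lower bounds concern rules that only watch one run. They do not cover overdispersed random starts (Gelman and Rubin, 1992), a changing MC sample size, or access to the model. It is also open whether the fourth-root law holds for strongly nonlinear maps when the noise is not small.

## Appendix

Unnamed constants may change from line to line. They depend at most on $K$ and, where C4 is assumed, on $K_0$. We write $S=\|\tau\|_4^4$ and $\bar\tau=\|\tau\|_\infty$.

### A.1 Proof of Theorem 1

Change coordinates so that $\sigma=1$, $X_0=\theta^*=0$ and $A$ is diagonal. Let $H=I-A$, and let $P_0$ be the law of the first $t$ steps together with any randomization used by the rule. For a real $b\ge\bar\tau$, define
$$v_i=\tau_i^2/\sqrt S,\qquad h=Hv,\qquad \mu=v^\top h,$$
$$A_P=A+hh^\top/\mu,\qquad A_Q=A_P-vv^\top/b .$$
Then $\|v\|=1$, $\mu\ge1/b$ and $\sum h_i^4=1/S$.

The matrix $I-A_P$ is positive semidefinite by the Cauchy–Schwarz inequality, and it annihilates $v$. By interlacing, its other eigenvalues are at least $1/\bar\tau$. Hence $0\prec A_P\preceq I$ and $0\prec A_Q\preceq(1-1/b)I$, and $v$ is a top eigenvector of both.

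For $\omega\in\{\pm1\}^d$ let $D_\omega=\mathrm{diag}(\omega)$. Let $P_\omega$ and $Q_\omega$ be the laws obtained by replacing $A$ with $D_\omega A_PD_\omega$ and $D_\omega A_QD_\omega$.

**Lemma 2.** *For each $\eta>0$ there is $c'_\eta>0$ such that $tb^3\le c'_\eta S$ implies $P_0(E)\le\max_\omega Q_\omega(E)+\eta$ for every event $E$.*

*Proof.* We may assume $t\ge1$.

*Step 1: impulse responses.* Put $z=h/\mu$. Then $A_Q=A+FZ^\top$, where $F=(h,-v/b)$ and $Z=(z,v)$ are $d\times2$. Their rows satisfy $\|F_i\|\le\sqrt2h_i$ and $\|Z_i\|\le\sqrt2\,bh_i$. Direct multiplication gives
$$(I-A_Q)^{-1}v=bv,\qquad (I-A_Q)^{-1}z=(b+v^\top H^{-1}v)v-H^{-1}v .$$
Since $z^\top v=1$ and $z^\top H^{-1}v=1/\mu>0$, we get $\mathrm{tr}\,Z^\top(I-A_Q)^{-1}Z\le3b$.

Let $U(n)=A_Q^nZ$, $\Gamma(n)=Z^\top U(n)\succeq0$ and $w=1+1/(2b)$. For $0\le\lambda\le1-1/b$ we have $1-w\lambda\ge(1-\lambda)/2$. Therefore
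$$\sum_{n\ge0} w^n\,\mathrm{tr}\,\Gamma(n)\le6b,\qquad\text{and also}\qquad\sum_{n\ge0} w^{-n}\le3b .$$
As $\|U(n)\|_F^2=\mathrm{tr}\,\Gamma(2n)$, the Cauchy–Schwarz inequality gives
$$\sum_n\|U(n)\|_F^2\le3b,\qquad\sum_n\|U(n)\|\le Cb. \tag{A.1.1}$$
The rows of $U(n)$ satisfy $U_i(n)=\lambda_i^nZ_i+\sum_{j<n}\lambda_i^{n-1-j}F_i\Gamma(j)$, and $w\lambda_i\le1$. Hence
$$\|U_i(n)\|\le Cbh_iw^{-n}. \tag{A.1.2}$$

*Step 2: truncated second moment.* Let $L_\omega=dQ_\omega/dP_0$ and $y_n=Z^\top D_\omega X_n$. For $\Lambda\ge1$, let $E_\omega$ be the event $\sum_{n<t}\|y_n\|^2\le\Lambda tb$. By (A.1.1) and Markov's inequality, $Q_\om(E_\omega^c)\le3/\Lambda$, where $Q_\om$ means $Q_\omega$.

Take a second sign vector $\omega'$, define $y'_n$ likewise, and put $\pi_i=\omega_i\omega_i'$. Completing the square gives
$$L_\omega L_{\omega'}=\frac{dP_{\omega,\omega'}}{dP_0}\,e^{\mathcal E},\qquad \mathcal E=\sum_{n<t}y_n^\top\Theta y'_n,\qquad\Theta=\sum_i\pi_iF_i^\top F_i .$$
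Here $P_{\omega,\omega'}$ is the law of $X_{n+1}=AX_n+D_\omega Fy_n+D_{\omega'}Fy'_n+\varepsilon_n$. Define
$$\kappa(n)=\sum_i\pi_iU_i(n)^\top F_i,\qquad\Psi=\sum_i\pi_i\sum_{n<t}\sum_{j<n}U_i(j)^\top U_i(j),$$
$$W^2=b^4\|\Theta\|_F^2+b\sum_{n<t}w^n\|\kappa(n)\|_F^2+\|\Psi\|_F^2/(tb)^2 .$$
We claim that
$$\mathbb E_0\big[L_\omega L_{\omega'};E_\omega\cap E_{\omega'}\big]\le\exp(C_\Lambda W^2t/b). \tag{A.1.3}$$

Let $c_1$ be a small absolute constant. If $W>c_1$, then on $E_\omega\cap E_{\omega'}$ we have $\mathcal E\le\|\Theta\|\Lambda tb\le(\Lambda/c_1)W^2t/b$, which proves the claim.

Suppose that $W\le c_1$, and work under $P_{\omega,\omega'}$. Let $y_n^0=\sum_{j<n}U(n-1-j)^\top D_\omega\varepsilon_j$. Then
$$y_n=y_n^0+\sum_{j<n}\kappa(n-1-j)y_j',$$
and the same holds with primed and unprimed quantities exchanged. Stacking both sequences gives $\mathbf y=\mathbf y^0+\mathbf K\mathbf y$, where
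$$\|\mathbf K\|\le\sum_{n<t}\|\kappa(n)\|\le\sqrt3\,W\le\tfrac12,\qquad\|\mathbf K\|_F^2\le2W^2t/b .$$
Thus $\mathbf y=(I+\mathbf N)\mathbf y^0$ with $\|\mathbf N\|\le1$ and $\|\mathbf N\|_F\le CW\sqrt{t/b}$.

By (A.1.1), the covariance $\mathbf C^0$ of $\mathbf y^0$ has norm at most $Cb^2$ and trace at most $6tb$. Hence $\|\mathbf C^0\|_F\le C\sqrt{tb^3}$. The covariance $\mathbf C$ of $\mathbf y$ obeys the same bounds up to constants.

Write $\mathcal E=\mathbf y^\top\mathbf G\mathbf y$ with $\mathbf G$ symmetric, so that $\|\mathbf G\|\le W/b^2$. Since $\mathrm{tr}(\mathbf G\mathbf C^0)=\mathrm{tr}(\Theta\Psi)$,
$$|\mathrm{tr}(\mathbf G\mathbf C)|\le\|\Theta\|_F\|\Psi\|_F+3\|\mathbf G\|\|\mathbf N\|_F\|\mathbf C^0\|_F\le CW^2t/b .$$
The eigenvalues $\nu_j$ of $\mathbf C^{1/2}\mathbf G\mathbf C^{1/2}$ satisfy $|\nu_j|\le CW\le1/4$ and $\sum\nu_j^2\le\|\mathbf G\|^2\|\mathbf C\|_F^2\le CW^2t/b$. As $\mathbf y$ is centered Gaussian,
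$$\log\mathbb E\,e^{\mathcal E}=-\tfrac12\sum\log(1-2\nu_j)\le\sum(\nu_j+2\nu_j^2)\le CW^2t/b .$$
This proves (A.1.3).

*Step 3: averaging over signs.* By (A.1.2), $W=\|\sum_i\pi_ix_i\|$ for Euclidean vectors $x_i$ with $\sum\|x_i\|^2\le Cb^4\sum h_i^4=Cb^4/S$. For independent uniform signs and a standard Gaussian vector $G$,
$$\mathbb E\,e^{uW^2}=\mathbb E\,e^{\sqrt{2u}\sum\pi_ix_i^\top G}\le\mathbb E\,e^{u\sum(x_i^\top G)^2}\le\Big(1-2u\sum\|x_i\|^2\Big)^{-1/2},$$
provided that the last bracket is positive.

Let $\bar L$ be the average of $L_\omega1_{E_\omega}$ over $\omega$. Then $\mathbb E_0\bar L\ge1-3/\Lambda$ and $\mathbb E_0\bar L^2\le(1-C_\Lambda tb^3/S)^{-1/2}$. Taking $\Lambda$ large and then $c'_\eta$ small gives $\mathbb E_0|\bar L-1|\le\eta$, which proves the lemma. □

*Proof of Theorem 1.* Let $\alpha^*$ be the supremum of the error probability over Gaussian problems. We first show that
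$$P_\omega(T\le t)\le\alpha^*. \tag{A.1.4}$$
Absorb $D_\omega$ into $A_P$ and $v$. Choose orthogonal matrices $O_n\to I$ with $g^\top O_nv\ne0$. Set
$$\theta_n=\frac{nO_nv}{g^\top O_nv},\qquad A_n=(1-\gamma_n)O_nA_PO_n^\top,$$
where $\gamma_n\downarrow0$ so quickly that $\gamma_n\theta_n\to0$. The Gaussian problem $(A_n,\theta_n)$ has update map $x\mapsto A_nx+\gamma_n\theta_n$. The law of its first $t$ steps from $0$ therefore converges to $P_\omega$ in total variation. Since $g^\top\theta_n=n$ and $J$ is bounded, (A.1.4) follows.

Under $Q_\omega$, the sequence $v^\top X_n$ is an autoregression with coefficient $1-1/b$ and variance at most $b$. Hence
$$\mathrm{KL}(Q_\omega\|P_\omega)=\frac1{2b^2}\sum_{n<t}\mathbb E_{Q_\omega}(v^\top X_n)^2\le\frac t{2b}. \tag{A.1.5}$$

For (a), take $b=\max\{\bar\tau,(S/\ell)^{1/4}\}$ and $t=\lfloor2c\ell b\rfloor$, noting that $2\ell b\ge\mathcal T$. The inequality $Q(E)\log\{1/P(E)\}\le\mathrm{KL}(Q\|P)+\log2$, with (A.1.4) and (A.1.5), gives $Q_\omega(T\le t)\le c+1/3$.

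If $b=(S/\ell)^{1/4}$, then $tb^3\le2cS$. Lemma 2 with $\eta=1/10$ gives $P_0(T\le t)\le1/2$ for small $c$. If $b=\bar\tau$, take instead for $v$ a top eigenvector of $A$, with $A_Q=A$ and $A_P=A+vv^\top/b$. Then (A.1.4) and (A.1.5) still hold, and they bound $P_0(T\le t)$ directly.

For (b), take $b=S^{1/4}$ and $t=\lfloor c_\eta b\rfloor$. For small $c_\eta$, Lemma 2, (A.1.5), Pinsker's inequality and (A.1.4) give $p\le\alpha^*+\eta/2$. □

### A.2 Proof of Lemma 1

*Proof.* Let $E$ be the set of passing paths. We may assume that it is nonempty, so $Bb\sigma\sqrt b\le1$.

Put $\chi_n=\max\{0,\min(n,b+1-n)\}$ for $0\le n\le2b$. Give each retained block a sign $\omega_i$, and define
$$h_{s_i+n}=\frac{\omega_i\sigma\chi_n}{32\sqrt b},$$
with $h=0$ on the middle block. Then $h$ vanishes at the ends of blocks, $|h_n|\le\sigma\sqrt b/32$, and $|h_{n+1}-h_n|\le\sigma/(32\sqrt b)$. Subtracting $h_nv$ from the path adds $\omega_i\Delta v$ to $Y_i$, where $\Delta\ge\sigma\sqrt b/128$ does not depend on $i$.

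*The shifts are cheap.* Let $p(\mathbf x)=\prod_nf_{x_n}(x_{n+1}-m(x_n))$ be the density of the segment. Adding $hv$ to the path changes the $n$th residual by
$$a_n=(h_{n+1}-h_n)v+\int_0^{h_n}\{I-m'(x_n+uv)\}v\,du .$$
On $E$, every $x_n$ satisfies $Bb(\|x_n-x\|+\sigma\sqrt b)\le1$. For such $x_n$ the integrand has norm at most $2/b$, by C1. Therefore
$$\|a_n\|/\sigma+B|h_n|\le\frac1{8\sqrt b}.$$
At most $4kb$ steps are affected. Integrating backwards in time and using C3 at each step, we obtain $\int_Ep(\mathbf x)^2/p(\mathbf x+hv)\,d\mathbf x\le e^{k/16}$. By the Cauchy–Schwarz inequality,
$$P(E)^2\le e^{k/16}\,P(\mathbf X-hv\in E). \tag{A.2.1}$$

*Few shifted paths pass.* For $\omega$ uniform on $\{\pm1\}^k$ and any $z\in\mathbb R^k$,
$$P\big(\|\omega-z\|\le\sqrt k/2\big)\le e^{k/4}\,\mathbb E\,e^{-\|\omega-z\|^2}\le\{e^{1/4}(1+e^{-1})/2\}^k\le e^{-k/8}. \tag{A.2.2}$$
Fix a path, and draw the sign vectors $\omega^{(1)},\omega^{(2)}$ of the two halves independently and uniformly. After subtraction of $hv$, the matrix in (2.4) equals $G+p_1p_2^\top$, where
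$$G=\mathbf Y_1^\top(I-vv^\top)\mathbf Y_2,\qquad p_j=\mathbf Y_j^\top v+\Delta\omega^{(j)} .$$
For $p_2\ne0$, its norm is at least $\|p_2\|\cdot\big\|p_1+Gp_2/\|p_2\|^2\big\|$. Apply (A.2.2) to the first factor, and then, conditionally on $\omega^{(2)}$, to the second. Except with probability $2e^{-k/8}$, the norm exceeds $k\Delta^2/4\ge2^{-16}kb\sigma^2$, so the shifted path fails.

Averaging (A.2.1) over the signs gives $P(E)^2\le2e^{-k/16}$. □

### A.3 Proof of Theorem 2

Call a random vector or matrix $\Xi$ *$\varsigma$-sub-Gaussian* if $\mathbb E\,e^{\langle u,\Xi\rangle}\le e^{\varsigma^2\|u\|_F^2/2}$ for all $u$. For such a vector and a fixed matrix $L$, the inequality of Hsu et al. (2012) implies
$$P\{\|L\Xi\|>\varsigma(\|L\|_F+\sqrt{2u}\,\|L\|)\}\le e^{-u}. \tag{A.3.1}$$
For a $d\times k$ matrix $\Xi$, a $1/2$-net of the unit sphere with at most $5^k$ points then gives
$$\|L\Xi\|\le C\varsigma(\|L\|_F+\sqrt k\,\|L\|)\quad\text{with probability at least }1-e^{-k}. \tag{A.3.2}$$
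Under C2, any finite stretch of the noise is jointly $K\sigma$-sub-Gaussian given its past, by iterated conditioning.

**Lemma 3.** *Assume C2 and C4, and let $A=m'(\theta^*)$ and $\tilde X_n=\sum_{j<n}A^{n-1-j}\xi_j$. Form the matrices of a $(k,b)$-segment from $\tilde X$, where $b\ge\bar\tau$ and $kb^4\ge S$. With probability at least $1-7e^{-k}$,*
$$\|\tilde{\mathbf Y}_1^\top\tilde{\mathbf Y}_2\|\le\frac{C\sigma^2(\sqrt{kS}+k\bar\tau^2)}b,\qquad\|\tilde{\mathbf Y}_j\|,\ \|\tilde{\mathbf M}_j\|\le\frac{C\sigma(\|\tau\|_2+\sqrt k\,\bar\tau)}{\sqrt b}\quad(j=1,2).$$

*Proof.* Let $H=I-A$ and $R=H^{-1}$. Each filter $((1-\lambda_i)\lambda_i^n)_n$ has $\ell_1$ norm one, so the map $(\xi_n)\mapsto(H\tilde X_n)$ has norm at most $K_0$. Consequently $H\tilde{\mathbf Y}_j$ and $H\tilde{\mathbf M}_j$ are $C\sigma b^{-1/2}$-sub-Gaussian. Taking $L=R$ in (A.3.2) proves the last four bounds. Taking $L=R^\top R$ gives
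$$\|R^\top\tilde{\mathbf Y}_1\|\le C\sigma(\sqrt S+\sqrt k\,\bar\tau^2)/\sqrt b. \tag{A.3.3}$$

Condition on the history at time $s_k$, the end of the first half. Split $H\tilde{\mathbf Y}_2=\Xi+\Xi_0$, where $\Xi$ comes from later noise and $\Xi_0$ from $\tilde X_{s_k}$. The matrix $L=\tilde{\mathbf Y}_1^\top R$ has rank at most $k$, so (A.3.2) gives $\|L\Xi\|\le C\sigma\sqrt{k/b}\,\|L\|$.

The $j$th column of $\Xi_0$ is $-b^{-1}A(I-A^b)^2A^{2bj}\tilde X_{s_k}$. Since $\lambda_i^{2b}\le e^{-2}$, it follows that $\|\Xi_0\|\le Cb^{-1}\|A^{2b}\tilde X_{s_k}\|$. The vector $H^{1/2}\tilde X_{s_k}$ is $C\sigma$-sub-Gaussian, and
$$\sum_i\tau_i\lambda_i^{4b}\le\sum_i\tau_ie^{-4b/\tau_i}\le S/b^3\le kb .$$
Thus (A.3.1), applied with the matrix $A^{2b}R^{1/2}$, gives $\|\Xi_0\|\le C\sigma\sqrt{k/b}$ except with probability $e^{-k}$. Since $\tilde{\mathbf Y}_1^\top\tilde{\mathbf Y}_2=L(\Xi+\Xi_0)$, (A.3.3) completes the proof. □

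*Proof of Theorem 2.* (a) Let $b=(c'_{1/4}S/t)^{1/3}$. If $b<\bar\tau$, the first assertion follows from validity. Otherwise each $Q_\omega$ is a Gaussian problem with largest relaxation time $b$, and Lemma 2 gives $P_0(\hat\tau<b)\le\alpha+1/4$.

The problems used to prove (A.1.4) have relaxation times tending to infinity, so $P_\omega(\hat\tau<\infty)\le\alpha$. The proof of Theorem 1(a), applied to this event, gives the second assertion.

(b) Take $B=0$ and $c_0=2^{-17}$. For each power of two $b$ with $k=\lfloor t/(6b)\rfloor\ge C_1\ell$, test the $(k,b)$-segment starting at time $0$. Let $\hat\tau$ be the smallest passing $b$, or $\infty$ if there is none. The values of $k$ are distinct. By Lemma 1,
$$P(\hat\tau<\bar\tau)\le\sum_{k\ge C_1\ell}\sqrt2\,e^{-k/32}\le\alpha$$
for a large absolute constant $C_1$.

Now consider the power of two $b\in[C_2\beta_t,2C_2\beta_t)$. If $t\ge C\mathcal T$ with $C$ large, then $k\ge C_1\ell$, $\bar\tau/b\le1/C_2$ and $S/(kb^4)\le12/C_2^3$. Here $X_n-\theta^*=\tilde X_n$. For large $C_2$, Lemma 3 shows that this segment passes with probability at least $1-\alpha$. □

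### A.4 Proof of Proposition 1

*Proof.* Take $\sigma=1$, $X_0=\theta^*=0$ and $t\le d/2$. For a unit vector $v$ and $0<\eta<1$, let $P_{v,\eta}$ be the law with
$$A=\rho I+(1-\rho)vv^\top,\qquad\Sigma=I-(1-\eta^2)vv^\top .$$
The proof of (A.1.4) gives $P_{v,\eta}(T\le t)\le\alpha$.

Average over uniform $v$, and consider the matrix with columns $X_{n+1}-\rho X_n$, $n<t$, which determines the path. Under both $P_0$ and the mixture, its law is invariant under orthogonal maps of $\mathbb R^d$. The total variation distance is therefore that between the Gram matrices.

Under $P_0$ the Gram matrix is Wishart with $d$ degrees of freedom. Under the mixture it is Wishart with $d-1$ degrees of freedom, plus $\eta^2$ times an independent matrix whose law does not involve $\eta$. Because the Wishart law has a density, the last term has a vanishing effect in total variation as $\eta\to0$.

By Bartlett's decomposition, the two Wishart laws differ only in $t$ independent variables, distributed as $\chi^2_n$ or $\chi^2_{n-1}$ with $n>d/2$. Each contributes at most $C/d$ to the Kullback–Leibler divergence. Hence $P_0(T\le t)\le\alpha+C\sqrt{t/d}$. □

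### A.5 Proof of Theorem 3

*Proof.* Condition on the start $X_s=x$ of a $(k,b)$-segment. It suffices to show that the rule stops wrongly at this segment with probability at most $Ce^{-ck}$. For large $C_0$ these bounds sum over $j$ to at most $\alpha$.

Let $H=I-m'(x)$. If its least singular value is at most $1/b$, Lemma 1 applies. Otherwise $R=H^{-1}$ satisfies $\|R\|<b$. Put $\theta_0=x+R(m(x)-x)$. By C1,
$$m(y)-y=-H(y-\theta_0)+e(y),\qquad\|e(y)\|\le B\|y-x\|^2/2. \tag{A.5.1}$$
Summation by parts gives $\sum_n\psi_n(X_{s_i+n+1}-X_{s_i+n})=Y_i/b$. Hence
$$M_i-\theta_0=\zeta_i-RY_i/b+\delta_i,\qquad\zeta_i=R\sum_n\psi_n\xi_{s_i+n},\qquad\|\delta_i\|\le bBr^2/2 .$$
Let $\boldsymbol\zeta_1,\boldsymbol\zeta_2$ be the matrices of the retained $\zeta_i$, and let $\bar\zeta$ be the average of their columns. By (3.1),
$$\|\hat\theta-\theta_0\|\le\|\bar\zeta\|+\hat s,\qquad\|\boldsymbol\zeta_2-\boldsymbol\zeta_1\|\le\sqrt k\,\hat s. \tag{A.5.2}$$
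Since $1/(2b)\le\sum\psi_n^2\le1/b$, (A.3.1) shows that, except with probability $e^{-k}$,
$$\|\bar\zeta\|\le C\sigma(\|R\|_F+\sqrt k\,\|R\|)/\sqrt{kb}. \tag{A.5.3}$$

We need a matching lower bound on $\|\boldsymbol\zeta_2-\boldsymbol\zeta_1\|$. Apply C3 with $y=x$ and $a=\lambda u$, where $\|u\|=1$. The Cauchy–Schwarz inequality gives $\lambda^2\le\mathrm{Var}(u^\top\xi_n\mid X_n)(e^{\lambda^2/\sigma^2}-1)$. Letting $\lambda\to0$, the conditional covariance of $\xi_n$ is at least $\sigma^2I$.

Let $L$ be a fixed nonzero matrix and let $z$ be determined by the history before block $i$. Conditionally on that history, $\|L\sum_n\psi_n\xi_{s_i+n}-z\|^2$ has mean at least $q=\sigma^2\|L\|_F^2/(2b)+\|z\|^2$. By (A.3.1), its second moment is at most $Cq^2$. By the Paley–Zygmund inequality, it exceeds $\sigma^2\|L\|_F^2/(4b)$ with conditional probability at least $c$. Azuma's inequality shows that this happens in at least $ck/2$ blocks of the second half, except with probability $e^{-c'k}$.

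Use this with $L=R$ and with $L=u^\top R$, where $u$ is a top left singular vector of $R$. In each case take $z$ from the corresponding block of the first half. For a matrix with $k$ columns the operator norm is at least $k^{-1/2}$ times the Frobenius norm, so
$$\|\boldsymbol\zeta_2-\boldsymbol\zeta_1\|\ge c\sigma(\|R\|_F+\sqrt k\,\|R\|)/\sqrt b .$$
With (A.5.2) and (A.5.3), this gives $\|\hat\theta-\theta_0\|\le C\hat s$ except with probability $Ce^{-ck}$.

Suppose that this inequality holds and that the segment passes. Then $\hat s\le7r$ and $\|\hat\theta-x\|\le r$, so $\|\theta_0-x\|\le Cr$. On the ball $\|y-\theta_0\|\le r$ we have $\|Re(y)\|\le CbBr^2\le r$, provided that $c_0$ is small. By Brouwer's theorem, the map $y\mapsto\theta_0+Re(y)$ has a fixed point $\theta^*$ in the ball. By (A.5.1), $m(\theta^*)=\theta^*$. Finally,
$$\|\hat\theta-\theta^*\|\le C\hat s+CbBr^2\le C_0\hat s$$
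for large $C_0$, and this is at most $\epsilon$ if the rule stops. □

### A.6 Proof of Theorem 4

*Proof.* Let $D$ be a large constant, and let $j$ be the first index with $b_j\ge Dt_0/\ell$. We choose $D$ first and the constant in the theorem afterwards. Write $b=b_j$ and $k=k_j\ge3\ell$.

Since $t_0/\ell\ge b_0$, we have $j\ge1$ and $b<2Dt_0/\ell$. Segment $j$ starts at a time $s\ge2\ell b$ and ends by time $12kb\le t_1$. Also
$$\bar\tau\le b/D,\qquad S\le kb^4/D^4. \tag{A.6.1}$$
We show that step 3 of the rule is satisfied at this segment with probability at least $1-\alpha$.

Write $X_n-\theta^*=\tilde X_n+\delta_n$, with $\tilde X$ as in Lemma 3. Each $\tilde X_n$ is $C\sigma\sqrt{\bar\tau}$-sub-Gaussian. By (A.3.1) and a union bound, with probability at least $1-\alpha/2$,
$$\bar r=\max_{n\le t_1}\|\tilde X_n\|\le C\sigma\sqrt d\,t_1 .$$
Assume this event and that of Lemma 3, which fails with probability at most $7e^{-k}\le\alpha/2$.

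Normalize $\|V\|=1$ in C4 and put $|x|=\|V^{-1}x\|$, so that $\|x\|\le|x|\le K_0\|x\|$. By C1,
$$|\delta_{n+1}|\le(1-1/\bar\tau)|\delta_n|+K_0B|\delta_n|^2+K_0B\bar r^2 .$$
Under (3.3), induction shows that $K_0B|\delta_n|\le1/(2\bar\tau)$ for $n\le t_1$, and hence that
$$\|\delta_n\|\le K_0e^{-n/(2\bar\tau)}\|X_0-\theta^*\|+2\bar\tau K_0B\bar r^2 .$$
The second term is at most $\sigma/(2b)$ by (3.3). For $n\ge s$, (3.2) gives
$$\frac n{2\bar\tau}\ge\frac{\ell b}{\bar\tau}\ge\frac b{\bar\tau}+\log\Big(1+\frac{\bar\tau\|X_0-\theta^*\|}\sigma\Big).$$
The first term is therefore at most $K_0e^{-b/\bar\tau}\sigma/\bar\tau$, which is at most $\sigma/(2b)$ for large $D$.

Thus $\|\delta_n\|\le\sigma/b$ on the segment. Each of $\mathbf Y_1$, $\mathbf Y_2$ and $\mathbf M_2-\mathbf M_1$ differs from its counterpart for $\tilde X$ by at most $2\sigma\sqrt k/b$ in norm.

Since every $\tau_i\ge1$, we have $\|\tau\|_2\le\sqrt S$. Lemma 3 and (A.6.1) then give $\|\tilde{\mathbf Y}_1\|,\|\tilde{\mathbf Y}_2\|\le C\sigma\sqrt k\,b^{3/2}/D$, and so
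$$\|\mathbf Y_1^\top\mathbf Y_2\|\le Ckb\sigma^2/D .$$
Moreover $r\le2\bar r+2\sigma$, so (3.3) gives $Bb(r+\sigma\sqrt b)\le c_0$ and $bBr^2\le\sigma/b$. The segment therefore passes when $D$ is large.

Finally, Lemma 3 and (3.2) give
$$\hat s^2\le\frac{C\sigma^2(\|\tau\|_2^2+\ell\bar\tau^2)}{\ell b}\le\frac{C\epsilon^2}D .$$
For large $D$ we have $C_0\hat s\le\epsilon$, so the rule has stopped by time $t_1$. □
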